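# A Golden-Ratio Threshold for Noise-Free Parametric Nonlinear Least Square Optimization and Task-Level Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper considers on-line optimization of an unknown nonlinear plant that depends on an input vector and on an uncontrolled task vector of dimension $d$. The plant is evaluated once per step, without noise, and the tasks arrive in an arbitrary order. We assume that, on a bounded input domain, the performance index has a Lipschitz gradient and is strongly convex toward an interior minimizer, with known constants. For all noninteger Hölder orders of the optimal input and of the optimal cost, we find the minimax cumulative excess cost up to a factor independent of the number of steps.**

**If both orders equal $s$, a finite expected cost for the entire infinite learning process can be guaranteed if and only if $s>\varphi d/2$, where $\varphi$ is the golden ratio. The algorithm needs no persistent excitation and no good initial guess. Its excess cost is polynomial in the input dimension and independent of the output dimension. Its random self-excitation is essential: for $s<d$, every deterministic algorithm accumulates an infinite excess cost on some plant of the class.**

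***Index Terms*—Learning control, metric entropy, minimax regret, parametric nonlinear least squares, self-excitation.**

## I. Introduction

A learning controller that works in service cannot choose its tasks, and it may never see the same task twice. Gorinevsky [1] formulated this situation as a parametric nonlinear least square (NLS) problem. The plant is an unknown mapping

$$Y=f(U,p),\qquad Y\in\Re^{N_Y},\quad U\in\Re^{n},\quad p\in\mathcal P \tag{1}$$

where $U$ is the input vector and $p$ is the task vector. The performance index is

$$J(U,p)=\|f(U,p)\|^2+\rho\|U\|^2. \tag{2}$$

Let $U_*(p)$ be its minimizer and $J_*(p)$ its minimal value. We study the problem of [1] in the following quantitative form.

*On-Line Parametric NLS Problem:* At step $k$, a task $p^{(k)}$ is announced. The algorithm applies one input $U^{(k)}$ and observes $f(U^{(k)},p^{(k)})$. How small can it make the cumulative excess cost, or *regret*,

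$$R_T=\sum_{k=1}^T\big[J(U^{(k)},p^{(k)})-J_*(p^{(k)})\big]\,? \tag{3}$$

The algorithm of [1] is shown there to converge locally, into a deadzone, provided the regressors are persistently exciting. In discussing a simulation, [1, Sec. VI-B] also observes that the error of approximating the task dependence behaves like an output noise. This paper shows that the effect is inherent in the problem and computes its size. To learn a gradient, an algorithm must compare a perturbed input with an unperturbed one. If tasks do not repeat, one of the two costs has to be interpolated from other tasks. The interpolation error then limits the learning rate, even though all measurements are exact.

Related problems are studied under the name of contextual bandits [2]. The closest result we know is that of Akhavan, Lounici, Pontil, and Tsybakov [3]. They consider noisy evaluations of a strongly convex smooth cost that is Hölder of order $\gamma\le1$ in a $d$-dimensional task, and obtain the minimax regret $T^{(d+\gamma)/(d+2\gamma)}$ up to logarithms. Eldowa and Gaillard [4] allow smoother policies and adversarial Lipschitz costs, but use two evaluations per task. The bounds in both papers grow at least as $\sqrt T$.

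Bounded regret is known for problems in which a teacher reveals the correct answer after each step [5]–[7]. If $U_*(p^{(k)})$ were revealed, Hölder smoothness $s>d/2$ would suffice by [6]. We show that without a teacher this threshold is multiplied by the golden ratio, when $U_*$ and $J_*$ are equally smooth. To the best of our knowledge, this threshold and the underlying rate are new.

Several of our tools are established ones. Random perturbations were used to estimate gradients from one measurement in [8]–[10], and a learned cost baseline appears in [11]. Multiplicative weights [12] have been run at many resolutions in [7], [13], and [14]. Our quadratic update factor is related to Catoni's influence function [15]. The advantage of randomization against an interpolation error goes back to Bakhvalov [16], and such errors also limit the estimation of treatment effects [17]. Our lower bounds use the van Trees inequality [18] and the relation between regret and information found in [19] and [20].

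The paper is organized as follows. Section II states the main results. Section III presents the algorithm, and Section IV bounds its regret for arbitrary approximating families. Section V proves the lower bounds.

## II. Assumptions and Main Results

### A. Assumptions

Fix known constants $0<\mu<L$ and $0\le\rho<L/2$. Inputs belong to $\mathcal D=[-2,2]^n$, and $\nabla$ denotes the gradient in $U$. For each $p\in\mathcal P$ we assume the following.

- A1) The gradient $\nabla J(\cdot,p)$ is $L$-Lipschitz on $\mathcal D$.
- A2) We have $U_*(p)\in[-1,1]^n$, $J_*(p)\le1$, and

$$\nabla J(U,p)^T(U-U_*(p))\ge\mu\|U-U_*(p)\|^2,\qquad U\in\mathcal D. \tag{4}$$

Condition (4) is weaker than strong convexity. The gradient vanishes at $U_*$, and integration along rays gives

$$\tfrac\mu2\|U-U_*\|^2\le J-J_*\le\tfrac L2\|U-U_*\|^2. \tag{5}$$

An *algorithm* is any measurable rule that computes $U^{(k)}$ from $p^{(k)}$, the past data, and random numbers. A task may depend on the entire past, but not on random numbers yet to be drawn.

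The norm of the Hölder space $C^s$ on $[0,1]^d$ is the maximum of the uniform norms of the derivatives up to order $\lceil s\rceil-1$ and the Hölder constants, of exponent $s+1-\lceil s\rceil$, of the highest of them. Let $\mathcal F(s,r)$ be the class of plants with $\mathcal P=[0,1]^d$ and any $N_Y$ that satisfy A1), A2), and

- A3) Each component of $U_*$ is in the unit ball of $C^s$, and $J_*$ is in the unit ball of $C^r$.

No other regularity in $p$ is required.

### B. Main Results

Let us denote

$$a=\frac sd,\quad b=\frac rd,\quad \theta=2a\min\Big\{1,\frac{1+2b}{1+4a}\Big\},\quad S_T(\theta)=\sum_{k=1}^Tk^{-\theta}. \tag{6}$$

The sum $S_T(\theta)$ has order $T^{1-\theta}$, $\ln T$, or $1$ for $\theta<1$, $\theta=1$, or $\theta>1$, respectively. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d,s,r,\mu,L,\rho$. The symbol $\asymp$ denotes equality up to such constants.

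*Theorem 1—Optimal Rate:* For all noninteger $s,r>0$ and all $T\ge1$,

$$c\,S_T(\theta)\le\inf_{\text{algorithms}}\ \sup_{f\in\mathcal F(s,r),\ \text{tasks}}E R_T\le Cn^3S_T(\theta). \tag{7}$$

The upper bound also holds for integer orders. For $r\ge s$, it is attained by an algorithm that does not depend on $T$.

*Theorem 2—Golden-Ratio Threshold:* Let $\varphi=(1+\sqrt5)/2$ and $\mathcal P=[0,1]^d$.

1. There is a single algorithm with the following property. If a plant satisfies A1) and A2), and $U_*,J_*\in C^s$ for some $s>\varphi d/2$, then $ER_\infty$ is bounded uniformly over all task sequences. In particular, $U^{(k)}-U_*(p^{(k)})$ is square summable almost surely. The algorithm uses neither $s$ nor the Hölder norms.
2. Let $s=\varphi d/2$. For every algorithm there is a plant in $\mathcal F(s,s)$ for which $R_\infty=\infty$ with positive probability on a fixed task sequence.

*Theorem 3—Necessity of Random Self-Excitation:* Let $r>0$ be noninteger. For every deterministic algorithm, there is a plant in $\mathcal F(s,r)$ with a *constant* optimal input such that, on a fixed task sequence, $R_T\ge cS_T(b)$ for all $T$.

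*Remark 1:* For $r=s$, we have $1-\theta=(1+2a-4a^2)/(1+4a)$. This vanishes when $(2a)^2=2a+1$, which is the equation for $\varphi$. For three task parameters, as in the arm example of [1], the threshold is $s\approx2.43$.

*Remark 2:* We have $\theta>b$ whenever $r<2s$. For $r=s$ and $\varphi d/2<s<d$, the minimax regret is thus bounded with randomization and grows polynomially without it.

*Remark 3:* The threshold does not come from strong nonlinearity. Section V-C shows that the worst-case regret is unbounded at and below the threshold even for plants affine in $U$, which is the form of the model used in [1].

## III. Basic Algorithm

### A. Motivation

The following informal calculation explains (6) and is not used in the proofs. After $T$ well-spread tasks, the optimal cost of a new task is known to within $T^{-b}$. To find $U_*$ with accuracy $\epsilon$, we need $\epsilon^{-1/a}$ local coefficients, so $T\epsilon^{1/a}$ trials are available for each. An excitation of amplitude $\epsilon$ changes the cost by about $\epsilon^2$. Random signs average out the interpolation error, and the change is detectable when

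$$\epsilon^2\gtrsim T^{-b}\,(T\epsilon^{1/a})^{-1/2}.$$

Together with $T\epsilon^{1/a}\ge1$, this gives $\epsilon^2\gtrsim T^{-\theta}$.

For an arbitrary task sequence, the accuracy varies from task to task. We therefore work at all resolutions at once, and let the disagreement among the candidate approximations set the excitation amplitude.

### B. Approximation at Multiple Resolutions

From here through Section IV-B, $\mathcal P$ is an arbitrary set. Let $\operatorname{sat}(x;\sigma)$ be the projection of $x$ onto $[-\sigma,\sigma]$. For $j=0,1,\ldots$ put

$$\epsilon_j=2^{-j},\qquad \chi_j(x)=\operatorname{sat}(x;2\epsilon_j)-\operatorname{sat}(x;\epsilon_j),\qquad \kappa=\frac{\mu}{40L^2+112}<\frac1{100}. \tag{8}$$

The function $\chi_j$ is odd, nondecreasing, and 1-Lipschitz. It is zero for $|x|\le\epsilon_j$ and equals $\epsilon_j$ for $x\ge2\epsilon_j$.

*Lemma 1:* Let $|x|\le2$ and $|x_j-x|\le\kappa\epsilon_j$ for $j\le N$. If $\chi_j(x_j)\ne0$, then it has the sign of $x$, and $\epsilon_j<2|x|$. Moreover,

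$$\Big|\sum_{j\le N}\chi_j(x_j)-x\Big|\le4\kappa|x|+\epsilon_N,\qquad \sum_{j\le N}\chi_j(x_j)^2\le6x^2. \tag{9}$$

*Proof:* The first claim follows from $|x_j|>\epsilon_j$. The numbers $\epsilon_j<2|x|$ have sum at most $4|x|$ and sum of squares at most $6x^2$. For all other $j$, both $\chi_j(x_j)$ and $\chi_j(x)$ vanish. It remains to use the Lipschitz property and the identity $\sum_{j\le N}\chi_j(x)=x-\operatorname{sat}(x;\epsilon_N)$. □

The algorithm learns $n+1$ scalar *targets*. Target $0$ is $J_*$, and target $i\ge1$ is the component $U_{*i}$. For each target $i$ and level $j$, choose a finite or countable dictionary of functions $h:\mathcal P\to[-1,1]$, with positive prior probabilities $\pi_{ij}(h)$. For example, a dictionary may consist of radial basis function networks with quantized weights. Define

$$H_{ij}=\min\{-\ln\pi_{ij}(h):\ h\text{ is uniformly within }\kappa\epsilon_j\text{ of target }i\}. \tag{10}$$

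We set $H_{ij}=\infty$ if there is no such $h$.

### C. The Algorithm

Choose parameters $q\in[1,2]$ and $\Lambda\ge1$, and put

$$\sigma_j=\Lambda\epsilon_j^{2/q},\qquad \eta_j=\epsilon_j^2/\sigma_j^2. \tag{11}$$

The algorithm keeps probability weights $w_{ij}$, initially equal to $\pi_{ij}$. Angle brackets denote an average over $h$ with the corresponding weights. We omit the step index. Given the task $p$, one step consists of three operations.

*1) Prediction.* Define the *votes*

$$x_{0j}(h)=\chi_j(h(p)-\hat J),\qquad x_{ij}(h)=\chi_j(h(p)-\hat U_i),\quad i\ge1$$

where $\hat J$ and $\hat U_i$ are the smallest solutions in $[-1,1]$ of

$$\sum_j\epsilon_j^{q-1}\langle x_{0j}\rangle=0,\qquad \sum_j\langle x_{ij}\rangle=0. \tag{12}$$

Solutions exist because each left-hand side is continuous, nonnegative at $-1$, and nonpositive at $1$.

*2) Excitation.* Draw independent equiprobable signs $\nu_i=\pm1$, and apply

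$$U_i=\hat U_i+\xi_i\nu_i,\qquad \xi_i^2=\kappa^2\sum_j\langle x_{ij}^2\rangle. \tag{13}$$

Here $0\le\xi_i<1$, so $U\in\mathcal D$. Compute the residual

$$y=J(U,p)+\zeta-\hat J. \tag{14}$$

The term $\zeta$ is an optional error in the measured cost, fixed before the signs are drawn. It is zero in Theorems 1–3.

*3) Update.* For $i\ge1$, let

$$z_{ij}(h)=-\eta_j\operatorname{sat}(y;\sigma_j)\,\nu_i\,x_{ij}(h)/\xi_i. \tag{15}$$

If $\xi_i=0$, all votes $x_{ij}$ vanish, and we set $z_{ij}=0$. Multiply the weights by the factors

$$F_{0j}=1+\frac{\operatorname{sgn}(y)\,x_{0j}}{2\epsilon_j},\qquad F_{ij}=1+z_{ij}+z_{ij}^2-\kappa\eta_jx_{ij}^2 \tag{16}$$

and normalize each $w_{ij}$ separately. The factors are positive because $1+z+z^2\ge3/4$ and

$$\eta_j\epsilon_j^2=\epsilon_j^{4-4/q}\Lambda^{-2}\le\Lambda^{-2}. \tag{17}$$

## IV. Convergence of the Algorithm

### A. Convergence Result

*Theorem 4—Regret for Arbitrary Dictionaries:* Assume A1) and A2). There are constants $C_0$ and $C$, depending only on $\mu$ and $L$, with the following property. For $q\in[1,2]$, $\Lambda\ge C_0n$, any task sequence, and all integers $T\ge1$ and $N,M\ge0$,

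$$
\begin{aligned}
ER_T\le{}& C\Lambda^2\sum_{i=1}^n\sum_{j\le N}\epsilon_j^{4/q-2}H_{ij}+CnT\epsilon_N^2\\
&+\frac{Cn}{\Lambda^q}\Big[\sum_{j\le M}\epsilon_j^qH_{0j}+T\epsilon_M^q+\sum_{k\le T}E|\zeta^{(k)}|^q\Big].
\end{aligned}\tag{18}
$$

The proof bounds the input error by the residuals (14), and then bounds the residuals by the input error. A large $\Lambda$ makes the gain of this loop small.

### B. Proof of Theorem 4

We may assume that the right-hand side of (18) is finite, and we take $C_0^2\ge12/\kappa$. Let $h_{ij}$ attain the minimum in (10). An asterisk on a vote or a factor denotes its value at $h_{ij}$. Introduce the nonnegative Lyapunov functions

$$\Phi_0=-\sum_{j\le M}\epsilon_j^q\ln w_{0j}(h_{0j}),\qquad \Phi_i=-\sum_{j\le N}\eta_j^{-1}\ln w_{ij}(h_{ij}). \tag{19}$$

In one step, $-\ln w_{ij}(h_{ij})$ changes by $\ln\langle F_{ij}\rangle-\ln F_{ij}^*$. We write $\Delta\Phi_i$ for the one-step change of $\Phi_i$.

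We need the following inequality, which is proved in the Appendix. Its right-hand side does not depend on $A$, the term that will contain the baseline error.

*Lemma 2:* Let $\Psi(z)=1+z+z^2$. For all real $A$ and $D$,

$$\tfrac12\big[\ln\Psi(D+A)+\ln\Psi(D-A)\big]\ge D-2|D|\,\mathbf 1\{|D|>1/3\}. \tag{20}$$

*Step 1: Difference quotients.* Fix the past, the current task, and $\zeta$. Put $e=U_*(p)-\hat U$ and $\tilde U=U-U_*(p)$. For $i\ge1$, let $E_i$ be the average over $\nu_i$ with the other signs fixed. Let $y_i^\pm$ be the values of $y$ for $\nu_i=\pm1$, and define

$$g_i=\frac{y_i^+-y_i^-}{2\xi_i},\qquad g_{ij}=\frac{\operatorname{sat}(y_i^+;\sigma_j)-\operatorname{sat}(y_i^-;\sigma_j)}{2\xi_i},\qquad \tau_i=\max_\pm\Big|\frac{y_i^\pm}{\Lambda}\Big|^{q/2}.$$

If $\xi_i=0$, set $g_{ij}=g_i=\partial_iJ(U,p)$. These quantities do not depend on $\nu_i$, and

$$E_iz_{ij}=-\eta_jg_{ij}x_{ij},\qquad \tau_i^2\le2E_i|y/\Lambda|^q. \tag{21}$$

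The number $g_{ij}$ lies between $0$ and $g_i$. It equals $g_i$ if $\epsilon_j\ge\tau_i$, since then neither residual is saturated. Hence

$$\sum_j\epsilon_j|g_{ij}-g_i|\le2\tau_i|g_i|. \tag{22}$$

Further, $g_i$ is the mean of $\partial_iJ$ over a segment of length $2\xi_i$ that ends at $U$. By A1), $|g_i-\partial_iJ(U,p)|\le L\xi_i$, and so

$$\|g-\nabla J(U,p)\|\le L\|\xi\|,\qquad \|g\|\le L(\|\tilde U\|+\|\xi\|). \tag{23}$$

*Step 2: Normalizing constants.* Since $q\le2$,

$$\eta_j\operatorname{sat}(y;\sigma_j)^2\le\epsilon_j^2|y/\sigma_j|^q=|y/\Lambda|^q\le\tau_i^2.$$

By (13), this gives $\sum_j\eta_j^{-1}\langle z_{ij}^2\rangle\le\tau_i^2/\kappa^2$. From (12), (13), and $|x_{ij}|\le\epsilon_j$, we also have

$$\Big|\sum_{j\le N}\langle x_{ij}\rangle\Big|\le\epsilon_N,\qquad \kappa\sum_{j\le N}\langle x_{ij}^2\rangle\ge\frac{\xi_i^2}{\kappa}-\epsilon_N^2.$$

Using $\ln x\le x-1$, (21), and (22), we obtain

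$$E_i\sum_{j\le N}\eta_j^{-1}\ln\langle F_{ij}\rangle\le|g_i|(\epsilon_N+2\tau_i)+\frac{\tau_i^2}{\kappa^2}-\frac{\xi_i^2}{\kappa}+\epsilon_N^2. \tag{24}$$

*Step 3: Weights of the approximants.* By (17) and $\Psi\ge3/4$,

$$\ln F_{ij}^*\ge\ln\Psi(z_{ij}^*)-2\kappa\eta_j(x_{ij}^*)^2.$$

Apply Lemma 2 to the two values of $z_{ij}^*$, whose mean is $D=-\eta_jg_{ij}x_{ij}^*$. We have $|D|\le\eta_j\epsilon_j|g_i|$. By (17), the inequality $|D|>1/3$ therefore requires $\epsilon_j<3|g_i|/\Lambda^2$. The sum of $2|D|/\eta_j$ over such levels is at most $12g_i^2/\Lambda^2\le\kappa g_i^2$. Now (22) and Lemma 1 with $x=e_i$ give

$$-E_i\sum_{j\le N}\eta_j^{-1}\ln F_{ij}^*\le g_ie_i+|g_i|(4\kappa|e_i|+\epsilon_N+2\tau_i)+\kappa g_i^2+12\kappa e_i^2. \tag{25}$$

Add (24) and (25), and use

$$4\kappa|g_ie_i|\le2\kappa(g_i^2+e_i^2),\quad 2|g_i|\epsilon_N\le\kappa g_i^2+\frac{\epsilon_N^2}{\kappa},\quad 4|g_i|\tau_i\le\kappa g_i^2+\frac{4\tau_i^2}{\kappa}.$$

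The result is

$$E_i\Delta\Phi_i\le g_ie_i+5\kappa g_i^2+14\kappa e_i^2-\frac{\xi_i^2}{\kappa}+\frac{2\epsilon_N^2}{\kappa}+\frac{2\tau_i^2}{\kappa^2}. \tag{26}$$

Since $e_i=\xi_i\nu_i-\tilde U_i$, relations (4), (8), and (23) imply

$$
\begin{aligned}
g^Te&\le-\mu\|\tilde U\|^2+2L\|\tilde U\|\|\xi\|+L\|\xi\|^2\le-\tfrac{3\mu}4\|\tilde U\|^2+\big(\tfrac{4L^2}{\mu}+L\big)\|\xi\|^2,\\
5\kappa\|g\|^2+14\kappa\|e\|^2&\le\kappa(10L^2+28)(\|\tilde U\|^2+\|\xi\|^2)=\tfrac\mu4(\|\tilde U\|^2+\|\xi\|^2).
\end{aligned}
$$

Because $1/\kappa\ge4L^2/\mu+L+\mu/4$, the negative term in (26) absorbs all the terms in $\|\xi\|^2$. Sum (26) over $i$ and over the steps, and take expectations. Using (21) and $\Phi_i\ge0$, we get

$$\frac\mu2\sum_{k\le T}E\|\tilde U^{(k)}\|^2\le\sum_{i=1}^n\sum_{j\le N}\frac{H_{ij}}{\eta_j}+\frac{2nT\epsilon_N^2}{\kappa}+\frac{4n}{\kappa^2\Lambda^q}\sum_{k\le T}E|y^{(k)}|^q. \tag{27}$$

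*Step 4: Residuals.* Let $\delta=J_*(p)-\hat J$. By (12),

$$\sum_{j\le M}\epsilon_j^q\ln\langle F_{0j}\rangle\le\tfrac12\sum_{j>M}\epsilon_j^q\le\tfrac12\epsilon_M^q.$$

We estimate $\Sigma=\sum_{j\le M}\epsilon_j^q\ln F_{0j}^*$ with the help of Lemma 1 for $x=\delta$.

Suppose first that $|y-\delta|<|\delta|$. Then $y$ has the sign of $\delta$, and all $F_{0j}^*\ge1$. If also $|\delta|\ge3\epsilon_M$, some $j\le M$ satisfies $|\delta|/6<\epsilon_j\le|\delta|/3$, and this level has $F_{0j}^*=3/2$. Since $\ln(3/2)/36>1/90$, we obtain $\Sigma\ge(|\delta|^q-9\epsilon_M^q)/90$. This bound is trivial if $|\delta|<3\epsilon_M$.

Suppose next that $|y-\delta|\ge|\delta|$. All factors are at least $1/2$, and they equal one unless $\epsilon_j<2|\delta|$. Hence

$$\Sigma\ge-8(\ln2)|\delta|^q\ge|\delta|^q/90-6|y-\delta|^q.$$

In both cases, $\Delta\Phi_0\le-|\delta|^q/90+6|y-\delta|^q+\epsilon_M^q$. Summing this and using $|y|^q\le2|\delta|^q+2|y-\delta|^q$ gives

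$$\sum_{k\le T}|y^{(k)}|^q\le180\Big[\sum_{j\le M}\epsilon_j^qH_{0j}+T\epsilon_M^q\Big]+1082\sum_{k\le T}|y^{(k)}-\delta^{(k)}|^q. \tag{28}$$

*Step 5: Closing the loop.* We have $y-\delta=J-J_*+\zeta$ and $\|\tilde U\|^2\le9n$. By (5),

$$|y-\delta|^q\le\frac{2}{9n}\Big(\frac{9nL}2\Big)^q\|\tilde U\|^2+2|\zeta|^q.$$

Substitute this and (28) into (27). The sum $\sum_kE\|\tilde U^{(k)}\|^2$ appears on the right with a coefficient of at most $962\kappa^{-2}(9L/(2C_0))^q$. Choose $C_0$ so that this is at most $\mu/4$ for all $q\in[1,2]$. Moving this term to the left and applying (5) and (11) proves (18). □

### C. Smooth Dependence on the Task

We use the Kolmogorov–Tikhomirov estimate [21]: for $0<\epsilon\le1$, a ball of $C^s$ on $[0,1]^d$ has a uniform $\epsilon$-net of cardinality at most $\exp(C\epsilon^{-d/s})$. Here $C$ depends on $s$, $d$, and the radius. We clip the net functions to $[-1,1]$.

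*Proof of the Upper Bound in Theorem 1:* Take uniform priors on $\kappa\epsilon_j$-nets. Then $H_{ij}\le C\epsilon_j^{-1/a}$ for $i\ge1$, and $H_{0j}\le C\epsilon_j^{-1/b}$. If $b>2a$, replace $b$ by $2a$, which preserves these bounds and the value of $\theta$. We then have

$$\theta\ge b,\qquad \theta(4+1/a)=2+4b. \tag{29}$$

Choose $N$ and $M$ so that $\epsilon_N\asymp T^{-\theta/2}$ and $\epsilon_M\asymp T^{-b}$.

Suppose that $\theta\le2b$, which is always the case for $r\ge s$. Take $q=\theta/b$ and $\Lambda=C_0n$; these do not depend on $T$. By (29),

$$\frac4q-2-\frac1a=\frac{2(\theta-1)}{\theta},\qquad q-\frac1b=\frac{\theta-1}{b}.$$

Each sum over $j$ in (18) is therefore at most $CS_T(\theta)$. So are $T\epsilon_N^2$ and $T\epsilon_M^q$.

If $\theta>2b$, then (29) gives $\theta<1$ and $b<1/2$. Take $q=2$ and $\Lambda=C_0nT^{\theta/2-b}$. The right-hand side of (18) is at most

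$$Cn^3\big(T^{\theta-2b+\theta/(2a)}+T^{1-\theta}+T^{2b-\theta}\,T^{1-2b}\big)=3Cn^3T^{1-\theta}.\qquad\square$$

*Proof of Theorem 2, Part 1:* Take $\Lambda=C_0n$ and $q=2/\varphi=\sqrt5-1$, so that $4/q-2=q$. For $m\ge1$, put $s_m=\varphi d/2+1/m$. At level $j$, mix with weights $2^{-m}$ the uniform priors on $\kappa\epsilon_j$-nets of the balls of radius $m$ in $C^{s_m}$.

All targets of the given plant lie in one of these balls. Hence $H_{ij}\le C_f\epsilon_j^{-d/s_m}$, where $C_f$ depends on the plant and $d/s_m<q$. Both series in (18) converge. Let $N,M\to\infty$, and then $T\to\infty$. □

*Remark 4:* The nets are exponentially large. For a given $T$, one can instead use piecewise polynomials with quantized coefficients, on cells with side of order $\epsilon_j^{1/s}$ (or $\epsilon_j^{1/r}$ for target $0$). The weights then factor over the cells, and a step changes only the factor of the current cell. Levels beyond $N$ and $M$ can be omitted, since this only removes tail terms from the proof. A step then takes $nT^{C}$ arithmetic operations. Each $H_{ij}$ grows by a factor $O(j+1)$, so the regret bound grows by at most a factor $O(\ln 2T)$ and stays bounded if $\theta>1$.

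## V. Lower Bounds

### A. Tasks and Plants

Let $\mathcal G_m=2^{-m}\mathbb Z^d\cap[0,1)^d$. All lower bounds use one task sequence. It lists $\mathcal G_0$, then $\mathcal G_1\setminus\mathcal G_0$, and so on. We call these blocks *sweeps* $0,1,\ldots$. The first $2^{md}$ tasks form $\mathcal G_m$, and at least half of them belong to sweep $m$.

Fix a smooth function $0\le\phi\le1$ that is supported in $(-1/2,1/2)^d$ and equals one on $[-1/4,1/4]^d$. For $Q\in\mathcal G_m$, put $\phi_{mQ}(p)=\phi(2^m(p-Q))$. With $\alpha_l=\alpha2^{-ls}$, $\beta_m=\beta2^{-mr}$, and coefficients $t_{lQ},\omega_{mQ}\in[-1,1]$, define

$$u_l=\alpha_l\sum_{Q\in\mathcal G_l}t_{lQ}\phi_{lQ},\qquad u=\sum_{l\ge0}u_l,\qquad v=\frac12+\sum_{m\ge0}\beta_m\sum_{Q\in\mathcal G_m}\omega_{mQ}\phi_{mQ}. \tag{30}$$

The supports at one level are disjoint, so the derivatives of order $j$ of $u_l$ are $O(\alpha2^{l(j-s)})$. Let $s_0\in(0,1)$ be the fractional part of $s$. A derivative of $u$ of order $\lfloor s\rfloor$ has increments of at most

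$$C\alpha\sum_l2^{-ls_0}\min\{1,2^l\|p-p'\|\}\le C\alpha\|p-p'\|^{s_0}.$$

Thus $\|u\|_{C^s}\le C\alpha$, and similarly $\|v-1/2\|_{C^r}\le C\beta$. We take the constants $\alpha$ and $\beta$ so small that $u$ and $v$ lie in the unit balls and $1/4\le v\le3/4$.

Fix $\lambda$ with $\max\{\rho,\mu/2\}<\lambda<L/2$. The next lemma, proved in the Appendix, constructs a cost on which the term $u_l$ has an effect of order only $\alpha_l^2$, whatever input is applied.

*Lemma 3:* Let $\alpha_l=\alpha\gamma^l$, where $0<\gamma<1$ and $\alpha$ is sufficiently small. There is a function $W(x;u_0,u_1,\ldots)$, defined for $x\in\Re$ and $|u_l|\le\alpha_l$, with the following properties.

1. As a function of $x$, it is $\mu$-strongly convex, has an $L$-Lipschitz derivative, and attains the minimum zero at $\sum_lu_l$. Also, $|W-\lambda x^2|\le1/8$ for $|x|\le2$.
2. It is continuously differentiable in each $u_l$, and $|\partial W/\partial u_l|\le C\alpha_l$ with $C$ independent of $\alpha$ and $l$.
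3. It is the pointwise limit of its values at the sequences $(u_0,\ldots,u_l,0,0,\ldots)$.

With $\gamma=2^{-s}$, consider the plant with $n+1$ outputs

$$f(U,p)=\Big(\sqrt{v(p)+W(U_1;u_0(p),u_1(p),\ldots)-\lambda U_1^2},\ \ \sqrt{\lambda-\rho}\;U\Big). \tag{31}$$

Its index is $J=v+W+\lambda\sum_{i\ge2}U_i^2$. Hence it belongs to $\mathcal F(s,r)$, with $U_*=(u,0,\ldots,0)$ and $J_*=v$. For a known input, observing its output is equivalent to observing $X=v+W$.

Let $\psi(t)=\cos^2(\pi t/2)$ on $[-1,1]$, and $\psi=0$ elsewhere. This is a continuously differentiable probability density with $\int\psi'^2/\psi=\pi^2$. We use the following form of the van Trees inequality [18]; a proof is included in the Appendix.

*Lemma 4:* Let $t$ have density $\psi$. Let $X_1,\ldots,X_{k-1}$ have conditional densities $P_i(X_i\mid X_1,\ldots,X_{i-1},t)$, supported in a fixed bounded interval. Assume that the $P_i$ are continuously differentiable in $t$, and that $P_i$ and $\partial_tP_i$ are bounded. Put $\ell_i=\partial_t\ln P_i$. Then every estimate $\hat t\in[-1,1]$ based on the $X_i$ satisfies

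$$E(\hat t-t)^2\ge\Big(\pi^2+\sum_{i<k}E\ell_i^2\Big)^{-1}. \tag{32}$$

### B. Randomized Algorithms

*Proof of the Lower Bound in Theorem 1 and of Theorem 2, Part 2:* Draw all coefficients in (30) independently with density $\psi$. To each sweep $m$ we assign a level $l\le m$ and a set of *marked* steps. Each marked step $k$ has a node $Q\in\mathcal G_l$ with $\phi_{lQ}(p^{(k)})=1$. Put $l_m=\lfloor m(1+2b)/(1+4a)\rfloor-2$.

*Case I: $b\ge2a$ or $l_m<0$.* Take $l=m$, mark every step of the sweep, and let $Q=p^{(k)}$.

*Case II: $b<2a$ and $l_m\ge0$.* Take $l=l_m\le m-2$. For each $Q\in\mathcal G_l$, mark the tasks $Q+2^{-m}z$, where $z\in\{1,\ldots,2^{m-l-2}\}^d$ and $z_1$ is odd. These tasks belong to sweep $m$, and their number has order $2^{(m-l)d}$. The choice of $l$ gives

$$2^{(m-l)d}\alpha_l^4/\beta_m^2\asymp1. \tag{33}$$

Only finitely many sweeps have $l_m<0$. In both cases, therefore, the number of marked steps has order $2^{md}$, and $\alpha_l^2\asymp2^{-md\theta}$.

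Fix a marked step $k$ and let $t=t_{lQ}$. Condition on the random numbers of the algorithm and on all coefficients except $t$ and $(\omega_{mQ'})_{Q'\in\mathcal G_m}$. For $i\le k$,

$$v(p^{(i)})=\bar v_i+\beta_m\omega_i,\qquad \omega_i=\omega_{m,p^{(i)}} \tag{34}$$

where $\bar v_i$ is fixed and the $\omega_i$ are independent. The input $U^{(i)}$ is a function of the earlier observations. Lemma 4 applies with

$$P_i=\frac1{\beta_m}\psi\Big(\frac{X_i-\bar v_i-W}{\beta_m}\Big),\qquad \ell_i=-\frac{\psi'(\omega_i)}{\psi(\omega_i)}\,\frac{\alpha_l\phi_{lQ}(p^{(i)})}{\beta_m}\,\frac{\partial W}{\partial u_l}.$$

In Case I, $\ell_i=0$ for all $i<k$. In Case II, at most $2^{(m-l)d}$ of the $\ell_i$ are nonzero, and Lemma 3 gives $E\ell_i^2\le C\alpha_l^4/\beta_m^2$. By (33), the right-hand side of (32) is at least $c$ in both cases.

Under the conditioning, $u(p^{(k)})=\alpha_lt+u^\circ$ with $u^\circ$ fixed. Use the estimate $\hat t=\operatorname{sat}((U_1^{(k)}-u^\circ)/\alpha_l;1)$. After removing the conditioning, we obtain

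$$E\min\big\{(U_1^{(k)}-u(p^{(k)}))^2,\ 4\alpha_l^2\big\}\ge\alpha_l^2E(\hat t-t)^2\ge c\alpha_l^2. \tag{35}$$

Let $V_m$ be the sum of the minima in (35) over the marked steps of sweeps $0,\ldots,m$. For $2^{md}\le T<2^{(m+1)d}$, we have $\sum_{j\le m}2^{jd(1-\theta)}\asymp S_T(\theta)$. Hence

$$R_T\ge\tfrac\mu2V_m,\qquad EV_m\ge cS_T(\theta),\qquad V_m\le CS_T(\theta). \tag{36}$$

The worst-case regret is at least the average over the plants, which proves the lower bound in (7).

Now let $s=r=\varphi d/2$. This number is not an integer, and $\theta=1$. By (36), for each $m$ the event $V_m\ge\frac c2S_{2^{md}}(1)$ has probability at least $c/(2C)$. With at least this probability, it occurs for infinitely many $m$, and then $R_\infty=\infty$. By Fubini's theorem, some fixed plant has $R_\infty=\infty$ with positive probability. □

### C. Plants Affine in the Input

*Theorem 5:* Let $r\ge s>0$ be nonintegers. Restrict $\mathcal F(s,r)$ to plants $Y=G(p)U+Z(p)$ with $G,Z\in C^s$. The minimax regret is still at least $cT^{1-\theta}$ if $\theta<1$, and at least $c\sqrt{\ln T}$ if $\theta=1$.

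*Proof:* Keep the random functions (30) and the marked steps, but replace the first output in (31) by

$$X=(v-\sqrt\lambda\,U_1\sin u)/\cos u.$$

The index becomes

$$J=v^2+\frac{(\sqrt\lambda\,U_1-v\sin u)^2}{\cos^2u}+\lambda\sum_{i\ge2}U_i^2. \tag{37}$$

Thus $J_*=v^2$ and $U_{*1}=v\sin u/\sqrt\lambda$. Since $r\ge s$, the plant is in the stated class for small $\alpha$ and $\beta$.

Condition as in (34), and put $\bar e_i=\sqrt\lambda\,U_1^{(i)}-\bar v_i\sin u(p^{(i)})$. The variable $\omega_i$ has zero mean and is independent of $\bar e_i$ and $u$. By (37), $E\bar e_i^2$ is therefore at most the expected excess cost at step $i$. With $u$ evaluated at $p^{(i)}$, we now have

$$
\begin{aligned}
P_i&=\frac{\cos u}{\beta_m}\,\psi\Big(\frac{X_i\cos u+\sqrt\lambda\,U_1^{(i)}\sin u-\bar v_i}{\beta_m}\Big),\\
\ell_i&=\alpha_l\phi_{lQ}(p^{(i)})\Big[\frac{\psi'(\omega_i)}{\psi(\omega_i)}\,\frac{\bar e_i-\beta_m\omega_i\sin u}{\beta_m\cos u}-\tan u\Big].
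\end{aligned}
$$

Hence $E\ell_i^2\le C\alpha_l^2\phi_{lQ}(p^{(i)})^2(1+E\bar e_i^2/\beta_m^2)$.

For a fixed $U_1^{(k)}$, the quantity $\bar e_k$ is monotone in $t$, with slope of magnitude at least $c\alpha_l$. The value $\hat t\in[-1,1]$ that minimizes its modulus satisfies $|\hat t-t|\le C|\bar e_k|/\alpha_l$. In Case I, (32) gives $E\bar e_k^2\ge c\alpha_l^2$. This proves the theorem for $b\ge2a$ and covers the initial sweeps otherwise.

In Case II, let $A_m=ER_{2^{md}}$, and let $A_{mQ}$ be the part of $A_m$ due to tasks in the support of $\phi_{lQ}$. Since $\theta\le2b$, (33) gives $2^{(m-l)d}\alpha_l^2\asymp\beta_m^2/\alpha_l^2\le C$. We apply (32) and remove the conditioning by Jensen's inequality:

$$E\bar e_k^2\ge\frac{c\alpha_l^2}{1+\alpha_l^2A_{mQ}/\beta_m^2}.$$

Sum over the marked steps, using convexity, $\sum_QA_{mQ}\le A_m$, and (33). With $B_m=2^{md(1-\theta)}$, this yields

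$$A_m-A_{m-1}\ge\frac{cB_m^2}{B_m+A_m}. \tag{38}$$

It follows that $A_m\ge cB_m$. If $\theta=1$, summing (38) gives $A_m(1+A_m)\ge cm$. □

### D. Deterministic Algorithms

*Proof of Theorem 3:* Choose an integer $m_1$ with $\gamma=2^{-m_1r/2}\le1/4$, and now put $\alpha_l=\alpha\gamma^l$. We build a plant (31) with constant terms $u_l=\pm\alpha_l$ and with $v$ of the form (30). Initially, all $u_l$ and all $\omega_{mQ}$ are zero.

At stage $l=0,1,\ldots$, let $m=lm_1$, and run the algorithm on the current plant through sweep $m$. Choose the sign of $u_l$ so that

$$|U_1^{(k)}-(u_0+\cdots+u_l)|\ge\alpha_l \tag{39}$$

for at least half of the steps of this sweep. By Lemma 3, inserting $u_l$ changes $W$ by at most $C\alpha_l^2=C\alpha^22^{-mr}$. This is at most $\beta_m$ if $\alpha$ is small. We can therefore choose the coefficients $\omega_{mQ}\in[-1,1]$ to cancel the change at each of the first $2^{md}$ steps. The modified plant produces the same outputs at these steps, so the algorithm applies the same inputs.

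All later stages preserve these data, and by Lemma 3 so does the limiting plant. Its optimal input differs from $u_0+\cdots+u_l$ by at most $\alpha_l/3$. By (5) and (39), sweep $m=lm_1$ contributes at least $c2^{md(1-b)}$ to the regret. Summing over the stages with $2^{md}\le T$ gives $R_T\ge cS_T(b)$. □

## VI. Conclusions

Under Assumptions A1)–A3) and for noninteger smoothness orders, this paper has determined how the minimax regret of noise-free on-line parametric NLS optimization grows with the number of tasks. When the optimal input and the optimal cost are equally smooth, a finite total cost can be guaranteed exactly when the smoothness exceeds $\varphi d/2$. Persistent excitation by the tasks is unnecessary, whereas random self-excitation cannot be dispensed with.

The algorithm establishes what is achievable, and we do not claim that it is practical. We have not determined the best power of $n$ in (7), whether the deterministic bound of Theorem 3 is attained, or the optimal rate for independent random tasks.

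## Appendix

*Proof of Lemma 2:* Direct multiplication gives

$$\Psi(D+A)\Psi(D-A)=\Psi(D)^2+A^4+A^2(1-2D-2D^2).$$

If $|D|\le1/3$, this is at least $\Psi(D)^2\ge e^{2D}$. If $|D|>1/3$, the left-hand side of (20) is at least $\ln(3/4)>-|D|\ge D-2|D|$. □

*Proof of Lemma 3:* Fix a smooth cutoff $0\le\vartheta\le1$ that equals one on $[-2,2]$ and zero outside $[-3,3]$. For a constant $K\ge1/(1-\gamma)$, define

$$\Gamma(x)=\sum_{l\ge0}u_l\,\vartheta\Big(\frac{x-\sum_{i<l}u_i}{K\alpha_l}\Big),\qquad W=\lambda(x-\Gamma(x))^2. \tag{40}$$

Truncating the sequence truncates the series, which proves property 3.

Put $u=\sum_lu_l$ and $\delta=|x-u|$. Since $|\sum_{i\ge l}u_i|\le K\alpha_l$, the $l$th cutoff equals one if $\delta\le K\alpha_l$ and zero if $\delta\ge4K\alpha_l$. In both cases its derivatives vanish. The number of remaining levels is bounded in terms of $\gamma$. Thus $\Gamma(u)=u$, and for $x\ne u$ the series is locally finite and

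$$|\Gamma-u|\le C\delta/K,\qquad |\Gamma'|\le C/K,\qquad |\Gamma''|\le C/(K\delta) \tag{41}$$

where $C$ depends only on $\gamma$ and $\vartheta$. For $x\neq u$, it follows that

$$W''=2\lambda\big[(1-\Gamma')^2-(x-\Gamma)\Gamma''\big]=2\lambda+O(1/K).$$

Fix $K$ so large that $\mu\le W''\le L$. As $x\to u$, we have $W=O(\delta^2)$ and $W'=O(\delta)$. Hence $W'$ is continuous at $u$ and vanishes there. Together with $|\Gamma|\le\alpha/(1-\gamma)$, this proves property 1.

For $x\ne u$, the derivative $\partial\Gamma/\partial u_l$ consists of the $l$th cutoff and a bounded number of terms of size $O(1/K)$ from the levels above $l$. It is bounded, and it vanishes if $\delta\ge4K\alpha_l$. Therefore

$$|\partial W/\partial u_l|\le C\delta\,\mathbf 1\{\delta<4K\alpha_l\}\le4CK\alpha_l.$$

At $x=u$, the derivative is zero because $W=O(\delta^2)$, and the last estimate shows that it is continuous there. This proves property 2. □

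*Proof of Lemma 4:* The joint density $P=\psi(t)\prod_iP_i$ vanishes at $t=\pm1$. Since $P\ge0$, its $t$-derivative vanishes wherever $P=0$ and $|t|<1$. Integration by parts in $t$ gives

$$E\Big[(\hat t-t)\Big(\frac{\psi'(t)}{\psi(t)}+\sum_{i<k}\ell_i\Big)\Big]=1.$$

We may assume that all $E\ell_i^2$ are finite. Differentiating $\int P_i\,dX_i=1$ shows that $\ell_i$ has zero mean given $t$ and the earlier observations. The terms in the inner parentheses are therefore orthogonal, and the Cauchy–Schwarz inequality gives (32). □
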